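\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\ten}[1]{\boldsymbol{\mathcal{#1}}}
\newcommand{\tenh}[1]{\widehat{\boldsymbol{\mathcal{#1}}}}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Uh}{\widehat{\mathbf{U}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title{An Elementary Error Analysis of Randomized\\ Low-rank Decompositions in the Tucker Format}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large tensors are often compressed into the Tucker format by running a randomized SVD in each mode. Minster, Saibaba, and Kilmer bounded the expected error of the two resulting algorithms, the randomized HOSVD and the randomized STHOSVD. Their proof relies on a matrix theorem that is usually derived from a pseudoinverse inequality and the mean of an inverse Wishart matrix. We give a short, self-contained proof of the same bounds that needs neither. Its main step shows that adding one column to a matrix, together with one sample and one unit of rank, multiplies the mean squared error by at most $(\ell-1)/(\ell-2)$, where $\ell$ is the new number of samples. These factors telescope to the known constant $1+r/(p-1)$. The argument also gives the error bound for the structure-preserving STHOSVD.
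\end{abstract}

\section{Introduction}
Data from simulation, imaging, and text analysis frequently take the form of multi-way arrays that are too large to handle directly. The Tucker format replaces such an array by a small core and one thin factor matrix for each mode. The HOSVD \cite{DDV} and its sequentially truncated variant, the STHOSVD \cite{VVM}, obtain the factors from singular value decompositions, which account for most of the work.

It is cheaper to use a randomized SVD, which samples $r_j+p$ random combinations of the mode-$j$ fibers to find a factor of rank $r_j$. Minster, Saibaba, and Kilmer \cite[Theorems 3.1 and 3.2]{MSK} showed that little accuracy is lost: in expectation, the classical bound on the squared error still holds once its $j$-th term is multiplied by $1+r_j/(p-1)$. The purpose of this paper is to prove their result with as few tools as possible. We use the SVD with the Eckart--Young theorem, the rotation invariance of Gaussian vectors, and one scalar integral.

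\paragraph{Contributions and Contents}
Section~\ref{sec:background} fixes the notation. Section~\ref{sec:main} contains the new ingredient, Lemma~\ref{lem:step}, a recursion that removes one column and one sample at a time. We iterate it to bound the error of the truncated randomized SVD, and then treat both tensor algorithms in a single proof (Theorem~\ref{thm:main}). Section~\ref{sec:sp} derives the remaining error bound of \cite{MSK}, which concerns the structure-preserving algorithm. The bounds themselves are known, and our contribution is the proof.

\paragraph{Related Work}
Randomized versions of the HOSVD and the STHOSVD were proposed in \cite{ZCX} and \cite{CheWei}. The analysis in \cite{MSK} combines an orthogonal decomposition of the error from \cite{VVM}, a comparison of singular values through Kronecker products and the Loewner order, and a matrix bound quoted from \cite{ZSKA}. That matrix bound, whose untruncated form is due to Halko, Martinsson, and Tropp \cite{HMT}, carries all of the probabilistic difficulty.

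The shortest earlier proof of the matrix bound that we know has three stages. First, a structural inequality bounds the error in terms of the pseudoinverse of an $r\times(r+p)$ block of the test matrix, which must have full rank \cite[Lemma 3.1]{BDM}. Second, the other block is averaged out. Third, the pseudoinverse is averaged using the mean of an inverse Wishart matrix, a fact that needs its own proof. Recent accounts continue to start from the structural inequality \cite{BSS,EKN,TW}. Lemma~\ref{lem:step} takes the place of all three stages, and it inverts only a scalar.

The closest earlier argument is that of Witten and Cand\`es \cite[Section 2.3]{WC}. They rotate the samples using an SVD of the leading $r$ rows of the test matrix, and express the worst-case residual through the residual of the trailing part with $p$ samples. Their reduction uses a monotonicity theorem and a limit in which the leading singular values become infinite, and it ends with an inverse Wishart matrix. Epperly and Webber \cite{EW} obtain sharp Frobenius norm bounds by a related method. Our lemma can be viewed as a one-row counterpart of this reduction, valid for every matrix and compatible with rank truncation. Rotating a Gaussian row onto a coordinate axis is a classical device, familiar from the bidiagonalization of Gaussian matrices \cite{Silverstein}. To our knowledge, the recursion itself has not appeared before. The passage from matrices to tensors is a shortened form of the arguments in \cite{Hackbusch,MSK,VVM}.

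\section{Background}\label{sec:background}
This section collects the definitions and two elementary inequalities.

\subsection{Notation and preliminaries}
Throughout, $\ten X\in\R^{I_1\times\dots\times I_d}$ is a fixed tensor and $(r_1,\dots,r_d)$ is the target rank. The unfolding $\mat X_{(j)}$ is the matrix with $I_j$ rows whose columns are the mode-$j$ fibers of $\ten X$. The mode product $\ten X\times_j\mat C$ is the tensor whose mode-$j$ unfolding is $\mat C\mat X_{(j)}$. Products in different modes commute. A random matrix or vector is called \emph{Gaussian} if its entries are independent $\mathcal N(0,1)$ variables. Its distribution is unchanged when it is multiplied by a fixed orthogonal matrix.

\subsection{Best Approximation}
By the Eckart--Young theorem \cite{EY},
\[
\tau_r^2(\mat M):=\min_{\rank\mat Z\le r}\|\mat M-\mat Z\|_F^2=\sum_{i>r}\sigma_i^2(\mat M),
\]
and $\mat Z=\mat U\mat U^\top\mat M$ is a minimizer when $\mat U$ holds the leading $r$ left singular vectors of $\mat M$. Set $\Delta_j=\tau_{r_j}(\mat X_{(j)})$. Let $\tenh X_{\rm opt}$ be a tensor closest to $\ten X$ among those whose mode-$j$ unfolding has rank at most $r_j$ for every $j$. By the definition of $\tau_{r_j}$, we have $\Delta_j\le\|\ten X-\tenh X_{\rm opt}\|_F$.

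Suppose that $\mat M$ is the mode-$j$ unfolding of $\ten X\times_1\mat W_1^\top\cdots\times_{j-1}\mat W_{j-1}^\top$, where each $\mat W_i$ has orthonormal columns. Then, for every matrix $\mat C$ with $I_j$ columns,
\begin{equation}\label{eq:shrink}
\|\mat C\mat M\|_F\le\|\mat C\mat X_{(j)}\|_F,\qquad\text{and hence}\qquad\tau_{r_j}(\mat M)\le\Delta_j .
\end{equation}
Indeed, the products with the $\mat W_i^\top$ commute with $\times_j\,\mat C$ and do not increase the norm. For the second inequality, take $\mat C=\mat I-\mat U\mat U^\top$, where $\mat U$ holds the leading $r_j$ left singular vectors of $\mat X_{(j)}$.

\subsection{Randomized SVD}
Let $\mat M\in\R^{m\times n}$ and $r+p\le m$. The procedure $\Uh=\mathrm{RandSVD}(\mat M,r,p)$ has two steps.
\begin{enumerate}
\item Draw a Gaussian $\mat\Omega\in\R^{n\times(r+p)}$, and let $\mat Q\in\R^{m\times(r+p)}$ be the orthonormal factor in a thin QR factorization of $\mat M\mat\Omega$.
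\item Let $\mat W$ hold the leading $r$ left singular vectors in a full SVD of $\mat B=\mat Q^\top\mat M$, and return $\Uh=\mat Q\mat W$.
\end{enumerate}
The output is at least as accurate as any rank-$r$ approximation built from the samples:
\begin{equation}\label{eq:best}
\|\mat M-\Uh\Uh^\top\mat M\|_F^2\le\min\bigl\{\|\mat M-\mat Z\|_F^2:\ \rank\mat Z\le r,\ \range\mat Z\subseteq\range(\mat M\mat\Omega)\bigr\}.
\end{equation}
To verify this standard fact (see \cite[Lemma 2.3]{BDM}), write $\mat Z=\mat Q\mat C$ with $\rank\mat C\le r$. Then $\|\mat M-\mat Z\|_F^2=\|\mat M-\mat Q\mat B\|_F^2+\|\mat B-\mat C\|_F^2$. This is smallest for $\mat C=\mat W\mat W^\top\mat B$, in which case $\mat Q\mat C=\Uh\Uh^\top\mat M$.

\section{Randomized HOSVD/STHOSVD}\label{sec:main}
We recall the two algorithms and then prove their common error bound.

\subsection{Algorithms}
We describe the processing order $1,\dots,d$; any other fixed order is obtained by renaming the modes. Start from $\ten G^{(0)}=\ten X$. For $j=1,\dots,d$, let $\mat M_j$ be the mode-$j$ unfolding of $\ten G^{(j-1)}$, compute
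\[
\mat A_j=\begin{cases}
\mathrm{RandSVD}(\mat X_{(j)},r_j,p)&\text{for R-HOSVD},\\
\mathrm{RandSVD}(\mat M_j,r_j,p)&\text{for R-STHOSVD},
\end{cases}
\]
and set $\ten G^{(j)}=\ten G^{(j-1)}\times_j\mat A_j^\top$. Each call uses a new, independent Gaussian matrix. The approximation is $\tenh X=\ten G^{(d)}\times_1\mat A_1\cdots\times_d\mat A_d$. (In \cite{MSK}, the R-STHOSVD update is written as the product $\widehat{\mat\Sigma}\widehat{\mat V}^\top$ of the truncated SVD factors of $\mat B$. This equals $\mat W^\top\mat B=\mat A_j^\top\mat M_j$.)

\subsection{Error Analysis}
Let $e_{r,\ell}(\mat M)$ denote the expectation of the minimum in \eqref{eq:best} when $\mat\Omega$ is Gaussian with $\ell$ columns. This definition makes sense for a matrix $\mat M$ of any size. Note that the bound in the following lemma does not depend on the column $\mat x$.

\begin{lemma}[Removing one column]\label{lem:step}
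Let $\mat M=\bmat{\mat x&\mat N}$, where $\mat x$ is a single column. If $r\ge1$ and $\ell\ge3$, then
\[
e_{r,\ell}(\mat M)\le\frac{\ell-1}{\ell-2}\;e_{r-1,\ell-1}(\mat N).
\]
\end{lemma}

\begin{proof}
Let $t$ be the length of the first row of $\mat\Omega$. Choose an orthogonal matrix $\mat H$ that depends only on this row, such as a Householder reflector, so that
\[
\mat\Omega\mat H=\bmat{t&\mat 0\\ \mat h&\mat\Omega'},\qquad\text{and therefore}\qquad
\range(\mat M\mat\Omega)=\range\bmat{t\mat x+\mat N\mat h&\ \mat N\mat\Omega'}.
\]
Given the first row, the other rows are still Gaussian after multiplication by $\mat H$. Thus $\mat h$ and $\mat\Omega'$ are Gaussian, and $t,\mat h,\mat\Omega'$ are independent.

Condition on $\mat\Omega'$. Let $\mat Z'$ be a best approximation to $\mat N$ of rank at most $r-1$ with columns in $\range(\mat N\mat\Omega')$. Put $\mat R=\mat N-\mat Z'$, and define
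\[
\mat Z=\bmat{t^{-1}(t\mat x+\mat N\mat h-\mat Z'\mat h)&\ \mat Z'},\qquad\text{so that}\qquad
\mat M-\mat Z=\bmat{-t^{-1}\mat R\mat h&\ \mat R}.
\]
The matrix $\mat Z$ has rank at most $r$ and its columns lie in $\range(\mat M\mat\Omega)$, so it is admissible in \eqref{eq:best}. We have $\E_{\mat h}\|\mat R\mat h\|_2^2=\|\mat R\|_F^2$. Polar coordinates and one integration by parts give
\[
\E\,t^{-2}=\frac{\int_0^\infty s^{\ell-3}e^{-s^2/2}\,ds}{\int_0^\infty s^{\ell-1}e^{-s^2/2}\,ds}=\frac1{\ell-2}.
\]
Hence $\E_{t,\mat h}\|\mat M-\mat Z\|_F^2=\bigl(1+\frac1{\ell-2}\bigr)\|\mat R\|_F^2$. Finally, the mean of $\|\mat R\|_F^2$ over $\mat\Omega'$ is $e_{r-1,\ell-1}(\mat N)$ by definition.
\end{proof}

Removing the $r$ dominant directions one after another gives the matrix bound.

\begin{corollary}\label{cor:matrix}
If $p\ge2$ and $\Uh=\mathrm{RandSVD}(\mat M,r,p)$, then
\[
\E\|\mat M-\Uh\Uh^\top\mat M\|_F^2\le e_{r,r+p}(\mat M)\le\Bigl(1+\frac r{p-1}\Bigr)\tau_r^2(\mat M).
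\]
\end{corollary}

\begin{proof}
The first inequality is \eqref{eq:best}. Appending zero columns to $\mat M$ changes neither side of the second. Nor does replacing $\mat M$ by $\mat M\mat V$ with $\mat V$ orthogonal, since $\mat V\mat\Omega$ is Gaussian. By the SVD, we may therefore assume that $\mat M$ has more than $r$ columns, and that deleting the first $r$ of them leaves a matrix $\mat N$ with $\|\mat N\|_F=\tau_r(\mat M)$. Applying Lemma~\ref{lem:step} a total of $r$ times yields
\[
e_{r,r+p}(\mat M)\le\frac{r+p-1}{r+p-2}\cdot\frac{r+p-2}{r+p-3}\cdots\frac p{p-1}\;e_{0,p}(\mat N)=\frac{r+p-1}{p-1}\,\|\mat N\|_F^2.\qedhere
\]
\end{proof}

We can now prove the main result, which contains \cite[Theorems 3.1 and 3.2]{MSK}.

\begin{theorem}[Randomized HOSVD and STHOSVD]\label{thm:main}
Suppose that $p\ge2$ and that $r_j+p\le I_j$ for all $j$. Let $\tenh X$ be computed by R-HOSVD, or by R-STHOSVD with any processing order. Then
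\begin{align*}
\E\|\ten X-\tenh X\|_F\le\bigl(\E\|\ten X-\tenh X\|_F^2\bigr)^{1/2}
&\le\Biggl(\sum_{j=1}^d\Bigl(1+\frac{r_j}{p-1}\Bigr)\Delta_j^2\Biggr)^{1/2}\\
&\le\Biggl(d+\frac{\sum_{j=1}^dr_j}{p-1}\Biggr)^{1/2}\|\ten X-\tenh X_{\rm opt}\|_F .
\end{align*}
\end{theorem}

\begin{proof}
The first inequality is Cauchy--Schwarz, and the last follows from $\Delta_j\le\|\ten X-\tenh X_{\rm opt}\|_F$. We prove the middle one. Each $\mat A_j$ has orthonormal columns, so $\langle\ten X,\tenh X\rangle=\|\tenh X\|_F^2=\|\ten G^{(d)}\|_F^2$. The squared error thus equals $\|\ten G^{(0)}\|_F^2-\|\ten G^{(d)}\|_F^2$, which we write as a telescoping sum:
\[
\|\ten X-\tenh X\|_F^2=\sum_{j=1}^d\bigl(\|\mat M_j\|_F^2-\|\mat A_j^\top\mat M_j\|_F^2\bigr)=\sum_{j=1}^d\|(\mat I-\mat A_j\mat A_j^\top)\mat M_j\|_F^2 .
\]
It remains to see that the $j$-th term has mean at most $(1+\frac{r_j}{p-1})\Delta_j^2$. For R-HOSVD, \eqref{eq:shrink} bounds this term by $\|(\mat I-\mat A_j\mat A_j^\top)\mat X_{(j)}\|_F^2$, and Corollary~\ref{cor:matrix} applies to $\mat X_{(j)}$. For R-STHOSVD, condition on the first $j-1$ steps, which fixes $\mat M_j$. Corollary~\ref{cor:matrix} then applies to $\mat M_j$, and $\tau_{r_j}(\mat M_j)\le\Delta_j$ by \eqref{eq:shrink}.
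\end{proof}

The statements in \cite{MSK} also assume that $r_j+p\le\prod_{i\ne j}I_i$. We did not need this, because Corollary~\ref{cor:matrix} places no condition on the rank or the number of columns of $\mat M$. This freedom is useful for R-STHOSVD, where $\mat M_j$ can have fewer than $r_j+p$ columns even under the extra assumption (take $d=2$ and $r_1=r_2$).

\paragraph{Extensions}
Although it is not needed above, Lemma~\ref{lem:step} also gives the real Gaussian case of the sharp untruncated bound of Epperly and Webber \cite[Theorem 3.2]{EW}. Let $p\ge2$, and let $\mat M$ have rank $k\ge\ell=r+p$. After rotating and discarding zero columns, the matrix $\mat N$ in the proof of Corollary~\ref{cor:matrix} has $k-r$ columns. Let $\mat\Pi$ be the orthogonal projector onto the range of a $(k-r)\times p$ Gaussian matrix, so that $\E\,\mat\Pi=\frac p{k-r}\mat I$ by rotation invariance. The choice $\mat Z=\mat N\mat\Pi$ shows that $e_{p,p}(\mat N)\le\frac{k-\ell}{k-r}\|\mat N\|_F^2$. Now $r$ applications of the lemma give
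\[
\E\|\mat M-\mat Q\mat Q^\top\mat M\|_F^2\le e_{\ell,\ell}(\mat M)\le\Bigl(1+\frac r{p-1}\Bigr)\frac{k-\ell}{k-r}\,\tau_r^2(\mat M).
\]

\section{Structure-preserving decompositions}\label{sec:sp}
The SP-STHOSVD algorithm of \cite{MSK} returns a core that is a subtensor of $\ten X$. We show that its error bound also follows quickly from Corollary~\ref{cor:matrix}.

\subsection{Algorithm}
Let $\ell_j=r_j+p<I_j$ and $\ten G^{(0)}=\ten X$. For $j=1,\dots,d$, let $\mat M_j$ be the mode-$j$ unfolding of $\ten G^{(j-1)}$, and obtain $\mat Q_j$ from $\mat M_j$ by the first step of RandSVD, with a new Gaussian matrix. Compute a strong rank-revealing QR factorization of $\mat Q_j^\top$ with parameter $2$ \cite{GE,DS}. By its defining property, it provides a permutation matrix $\bmat{\mat P_j&\mat P_j'}$, where $\mat P_j$ has $\ell_j$ columns, such that $\mat P_j^\top\mat Q_j$ is invertible and every entry of
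\[
\mat F_j=(\mat P_j')^\top\mat Q_j(\mat P_j^\top\mat Q_j)^{-1}
\]
lies in $[-2,2]$. In the usual notation, $\mat F_j^\top=\mat R_{11}^{-1}\mat R_{12}$. Set $\mat A_j=\mat Q_j(\mat P_j^\top\mat Q_j)^{-1}$ and $\ten G^{(j)}=\ten G^{(j-1)}\times_j\mat P_j^\top$. The output is again $\tenh X=\ten G^{(d)}\times_1\mat A_1\cdots\times_d\mat A_d$.

\subsection{Error Analysis}
The next statement is \cite[Theorem 5.1]{MSK}. We keep the telescoping sum used there, and read the norm of the oblique projector directly from its block form.

\begin{theorem}[SP-STHOSVD]\label{thm:sp}
Let $p\ge2$ and $g_j=\sqrt{1+4\ell_j(I_j-\ell_j)}$. Each factor $\mat A_j$ has an $\ell_j\times\ell_j$ identity submatrix and satisfies $1\le\|\mat A_j\|_2\le g_j$. Moreover,
\[
\E\|\ten X-\tenh X\|_F\le\sum_{j=1}^dg_1\cdots g_j\sqrt{1+\frac{r_j}{p-1}}\;\Delta_j,
\]
and each $\Delta_j$ may be replaced by its upper bound $\|\ten X-\tenh X_{\rm opt}\|_F$.
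\end{theorem}

\begin{proof}
When the coordinates selected by $\mat P_j$ are listed first,
\[
\mat A_j=\bmat{\mat I\\ \mat F_j},\qquad\mat I-\mat A_j\mat P_j^\top=\bmat{\mat 0&\mat 0\\-\mat F_j&\mat I}.
\]
Both matrices have spectral norm $(1+\|\mat F_j\|_2^2)^{1/2}$. This number lies in $[1,g_j]$ because $\|\mat F_j\|_F^2\le4\ell_j(I_j-\ell_j)$, which proves the claims about $\mat A_j$.

Summing the differences of consecutive tensors $\ten G^{(j)}\times_1\mat A_1\cdots\times_j\mat A_j$ gives
\[
\ten X-\tenh X=\sum_{j=1}^d\ten G^{(j-1)}\times_1\mat A_1\cdots\times_{j-1}\mat A_{j-1}\times_j(\mat I-\mat A_j\mat P_j^\top).
\]
Let $\Uh_j$ be the matrix that the second step of RandSVD would compute from $\mat M_j$ and $\mat Q_j$. The matrix $\mat I-\mat A_j\mat P_j^\top$ annihilates $\mat Q_j$, and hence also $\Uh_j$. The $j$-th term therefore has norm at most
\[
g_1\cdots g_{j-1}\|(\mat I-\mat A_j\mat P_j^\top)\mat M_j\|_F\le g_1\cdots g_j\,\|\mat M_j-\Uh_j\Uh_j^\top\mat M_j\|_F .
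\]
Condition on the first $j-1$ steps. The $\mat P_i$ have orthonormal columns, so $\tau_{r_j}(\mat M_j)\le\Delta_j$ by \eqref{eq:shrink}. By Corollary~\ref{cor:matrix} and Cauchy--Schwarz, the last norm has mean at most $(1+\frac{r_j}{p-1})^{1/2}\Delta_j$. The triangle inequality completes the proof.
\end{proof}

\section{Conclusion}
The expected error bounds for R-HOSVD, R-STHOSVD, and SP-STHOSVD all follow, with their original constants, from one elimination step. One sample and one unit of rank suffice to account for any single column, however large, at the cost of a factor $(\ell-1)/(\ell-2)$ in the mean squared error. The constant $1+r/(p-1)$ is the product of $r$ such factors.

\begin{thebibliography}{99}

\bibitem{BSS} A.~S. Bandeira, A.~Singer, and T.~Strohmer. \emph{Mathematics of Data Science}. arXiv:2607.11938, 2026.

\bibitem{BDM} C.~Boutsidis, P.~Drineas, and M.~Magdon-Ismail. Near-optimal column-based matrix reconstruction. \emph{SIAM J. Comput.}, 43(2):687--717, 2014. Numbering as in arXiv:1103.0995.

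\bibitem{CheWei} M.~Che and Y.~Wei. Randomized algorithms for the approximations of Tucker and the tensor train decompositions. \emph{Adv. Comput. Math.}, 45:395--428, 2019.

\bibitem{DDV} L.~De~Lathauwer, B.~De~Moor, and J.~Vandewalle. A multilinear singular value decomposition. \emph{SIAM J. Matrix Anal. Appl.}, 21(4):1253--1278, 2000.

\bibitem{DS} Z.~Drma\v{c} and A.~K. Saibaba. The discrete empirical interpolation method: Canonical structure and formulation in weighted inner product spaces. \emph{SIAM J. Matrix Anal. Appl.}, 39(3):1152--1180, 2018.

\bibitem{EY} C.~Eckart and G.~Young. The approximation of one matrix by another of lower rank. \emph{Psychometrika}, 1(3):211--218, 1936.

\bibitem{EKN} E.~N.~W. Epperly, D.~Kressner, and Y.~Nakatsukasa. Randomized algorithms in numerical linear algebra for scientific computing. arXiv:2610.38157, 2026.

\bibitem{EW} E.~N. Epperly and R.~J. Webber. Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096, 2026.

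\bibitem{GE} M.~Gu and S.~C. Eisenstat. Efficient algorithms for computing a strong rank-revealing QR factorization. \emph{SIAM J. Sci. Comput.}, 17(4):848--869, 1996.

\bibitem{Hackbusch} W.~Hackbusch. \emph{Tensor Spaces and Numerical Tensor Calculus}. Springer, 2012.

\bibitem{HMT} N.~Halko, P.-G. Martinsson, and J.~A. Tropp. Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. \emph{SIAM Rev.}, 53(2):217--288, 2011.

\bibitem{MSK} R.~Minster, A.~K. Saibaba, and M.~E. Kilmer. Randomized algorithms for low-rank tensor decompositions in the Tucker format. \emph{SIAM J. Math. Data Sci.}, 2(1):189--215, 2020. Numbering as in arXiv:1905.07311.

\bibitem{Silverstein} J.~W. Silverstein. The smallest eigenvalue of a large dimensional Wishart matrix. \emph{Ann. Probab.}, 13(4):1364--1368, 1985.

\bibitem{TW} J.~A. Tropp and R.~J. Webber. Randomized algorithms for low-rank matrix approximation: Design, analysis, and applications. arXiv:2306.12418, 2023.

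\bibitem{VVM} N.~Vannieuwenhoven, R.~Vandebril, and K.~Meerbergen. A new truncation strategy for the higher-order singular value decomposition. \emph{SIAM J. Sci. Comput.}, 34(2):A1027--A1052, 2012.

\bibitem{WC} R.~Witten and E.~Cand\`es. Randomized algorithms for low-rank matrix factorizations: Sharp performance bounds. \emph{Algorithmica}, 72(1):264--281, 2015. Numbering as in arXiv:1308.5697.

\bibitem{ZSKA} J.~Zhang, A.~K. Saibaba, M.~E. Kilmer, and S.~Aeron. A randomized tensor singular value decomposition based on the t-product. \emph{Numer. Linear Algebra Appl.}, 25(5):e2179, 2018.

\bibitem{ZCX} G.~Zhou, A.~Cichocki, and S.~Xie. Decomposition of big tensors with low multilinear rank. arXiv:1412.1885, 2014.

\end{thebibliography}
\end{document}
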